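# The Price of Dividing Assets Among Many Agents in Two-Battlefield Team Blotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who share a budget but randomize independently cannot reproduce every strategy of a single commander. We quantify the resulting loss for any number $k\ge2$ of sub-colonels in a Colonel Blotto game with two equally valued battlefields. Let the team's budget $B$ exceed the enemy's budget $E$, and call the amount by which the team can guarantee to beat an even outcome its *advantage*. Every division of $B$ secures an advantage of at least $k2^{1-k}(1-E/B)$. The even split secures exactly this when $B/(k(B-E))$ is an integer greater than one. Hence, as $E\to B$, the worst ratio of centralized to distributed advantage is exactly $2^{k-1}/k$. In the same limit we find an optimal division when each sub-colonel must receive a fraction $\alpha\le 1/k$ of the budget. Its ratio is $\max\{1,2^{k-1}\alpha\}$, and the most centralized feasible division can be worse by a factor approaching 2. Finally, for every division and every $E<B$, one simple rule attains the optimal advantage to within a factor $O(k\log k)$. Each agent needs only its own endowment and $k$ to follow it.

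## I. Introduction

Large systems are run by many agents, each holding part of a common stock of resources. Against an adversary the agents must be unpredictable as a group, although each may have only private randomness. Whoever hands out the resources therefore also decides which joint strategies the group can play.

Paarporn, Chandan, Alizadeh and Marden [1] isolated this effect in a team Colonel Blotto game. Two sub-colonels independently allocate their endowments over the same two battlefields, against a common enemy. For a team weaker than the enemy, they found divisions that match a single commander and proved that the team's security value is not monotone in the division. They did not determine how much a division can lose, or which division is best in general when every agent must receive a minimum share.

This paper addresses both issues for teams of any size: "How much does it cost to divide a budget among $k$ independent agents, and which division costs least?" Our exact answers concern a team that is stronger than its enemy. The *price* of a division is the ratio of centralized to distributed advantage as the two sides' budgets become close.

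Our main contribution is that the worst price is exactly $2^{k-1}/k$, attained by the even split (Theorem 1). So the price is always 1 for two agents, but it can be exponential for many. We also estimate the price of every division and compute it exactly on a set of divisions with nonempty interior (Theorem 2). We minimize the price under the minimum-share constraint of [1] (Theorem 3). Without assuming close budgets, we determine the advantage of every division up to a factor $O(k\log k)$ (Theorem 4). Proposition 1 gives estimates for a weaker team.

**Related works:** The centralized two-battlefield game was solved in [2]; see [3], [4] for extensions and [5] for a recent survey. In coalitional Blotto and Lotto models [6], [7], allies fight on disjoint battlefields. Teams without shared randomness were studied in [8]–[10], and exponential losses are known for specially constructed finite games [9]. For overlapping battlefields, the closest work is [1].

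Several of our tools are borrowed. Splitting a uniform variable into independent digits is classical [11]. Comparing the two ends of a convolution by the AM–GM inequality comes from the problem of loading dice to obtain a nearly uniform total; see [12, Lemma 3] and [13], whose exact optimization results concern two dice. A sum of fair coins and one uniform variable is also extremal in an entropy problem of Ordentlich [14]. We further use exponential moment bounds [15], the Efron–Stein inequality [16] and Ball's cube slicing theorem [17].

## II. Model

### A. Centralized game with two battlefields

Blotto has budget $B>0$ and Enemy has budget $E>0$. They send $b\in[0,B]$ and $e\in[0,E]$ to the first battlefield, and the rest to the second. Blotto receives
$$U(b,e)=W(b,e)+W(B-b,E-e),$$
where $W(x,y)$ equals $1$, $\frac12$ or $0$ according as $x>y$, $x=y$ or $x<y$. An even outcome is worth 1.

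Except in Proposition 1, we assume $B>E$ and write $d=B-E$. The centralized security value is then $1+A^*$, where $A^*=1/\lfloor B/d\rfloor$ [2].

### B. Team game with $k$ sub-players

A *division* is a vector $\mathbf B=(B_1,\dots,B_k)$ with sum $B$, indexed so that $B_1\ge\dots\ge B_k>0$. Put $T_j=B_j+\dots+B_k$ and $T_{k+1}=0$.

A *profile* consists of independent random variables $X_i\in[0,B_i]$, the amounts sent to the first battlefield. The team's totals on the two battlefields are $S=\sum_iX_i$ and $S'=B-S$. The *distributed security value* is
$$V(\mathbf B)=\sup_{\text{profiles}}\ \inf_{e\in[0,E]}\mathbb E\,U(S,e).$$
For $k=2$ this is the model of [1].

The team wins both battlefields exactly when $e<S<e+d$. Therefore $\mathbb E\,U(S,e)=1+h(e)$, where
$$h(e)=F(e+d)-F(e),\qquad F(y)=\mathbb P(S<y)+\tfrac12\mathbb P(S=y).\tag{1}$$
The *advantage* of a profile is $\inf_{e\in[0,E]}h(e)$, and that of a division is $A(\mathbf B)=V(\mathbf B)-1$. The *price* of the division is
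$$\rho(\mathbf B)=\lim_{E\uparrow B}\frac{A^*}{A(\mathbf B)}.$$
Lemma 1 shows that the limit exists.

### C. An example and discussion

A *coin of size $x$* takes the values $0$ and $x$ with equal probability.

**Example 1.** Let $B=12$ and $E=10$, so that $A^*=1/6$. Under the division $(6,3,3)$, let the first two sub-players play coins of sizes 6 and 3, and let the third play uniformly on $[0,3]$. Then $S$ is uniform on $[0,12]$ and nothing is lost.

Under $(4,4,4)$, two coins and a uniform variable give densities $\frac1{16},\frac18,\frac1{16}$ on the thirds of $[0,12]$. The advantage is $1/8$, and Theorem 1 shows that no profile does better.

The difficulty lies at the ends of $[0,B]$. By (1), the team must sometimes send almost everything to one battlefield, and sometimes almost everything to the other. Each event requires all sub-players to agree by chance.

## III. Main results

In the four theorems, $k\ge2$ and $0<E<B$.

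**Theorem 1 (the worst division).** *Every division satisfies*
$$A(\mathbf B)\ge\frac{k}{2^{k-1}}\cdot\frac dB .$$
*Equality holds for the even split whenever $B/(kd)$ is an integer greater than one. The largest price of a division among $k$ sub-players is $2^{k-1}/k$, and the even split attains it.*

Call a division *balanced* if $B_j\le T_{j+1}$ for all $j\le k-2$. That is, apart from the two poorest, no sub-player holds more than all later ones together.

**Theorem 2 (a given division).**

*(a) Every division satisfies*
$$\max_j2^{j-1}B_j\le B\rho(\mathbf B)\le\sum_j2^{j-1}B_j.$$

*(b) If $\mathbf B$ is balanced, then $\frac67\rho_0\le\rho(\mathbf B)\le\rho_0$, where*
$$\rho_0=2^{k-2}\,\frac{B_{k-1}+B_k}{B}.$$
*If in addition $B_{k-1}=B_k$ or $B_{k-1}\ge2B_k$, then $\rho(\mathbf B)=\rho_0$.*

**Theorem 3 (the best division).** *Let $0<\alpha\le1/k$ and require $B_i\ge\alpha B$ for all $i$. The smallest feasible price is*
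$$\max\{1,\,2^{k-1}\alpha\}.$$
*It is attained by a division proportional to $(\theta^{k-2},\dots,\theta,1,1)$ for some $\theta\in[1,2]$. The most centralized feasible division, which gives $\alpha B$ to all sub-players but one, satisfies*
$$2^{k-1}\alpha+1-(2k-1)\alpha\ \le\ \rho\ \le\ 2^{k-1}\alpha+1.\tag{2}$$

**Remark 1.** By (2), the most centralized feasible division is strictly suboptimal whenever $k\ge4$ and $\alpha<1/(2k-1)$. It is always within a factor 2 of optimal. Taking $\alpha=2^{1-k}$ and $k\to\infty$ shows that this factor cannot be improved.

In the *universal profile*, sub-player $i$ plays uniformly on $[0,B_i]$ with probability $1/k$, and otherwise plays a coin of size $B_i$. Let $A_0$ be its advantage.

**Theorem 4 (all budget ratios).** *For every division,*
$$A_0\le A(\mathbf B)\le288\,k\ln(8k)\,A_0 .$$
*Suppose also that $x=d/B\le\frac12$, and put $J(x)=\ln2+x\ln x+(1-x)\ln(1-x)$. Then every division has $A_0\ge\frac{x}{96k}\exp(-kJ(x))$, while the even split has $A(\mathbf B)\le\exp(-kJ(x))$.*

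**Remark 2.** At each fixed ratio $1<B/E<2$, the centralized advantage is a positive constant. The advantage of the worst division decays exponentially in $k$, at the exact rate $J(1-E/B)$.

The proofs proceed as follows. We express the price as a covering problem (Lemma 1) and construct covers (Lemma 2). We then bound all profiles by testing both ends of $[0,B]$ against functions that factor over the sub-players (Lemmas 3–5). This yields Theorems 1–3. Lemmas 6 and 7 compare an arbitrary profile with fair coins and yield Theorem 4.

### A. Covers

**Definition 1.** A profile is an *$M$-cover* if $\mathbb P(S\in I)\ge|I|/M$ for every interval $I\subseteq[0,B]$. Let $M(\mathbf B)$ be the infimum of the numbers $M$ for which an $M$-cover exists.

Clearly $M(\mathbf B)\ge B$. Lemma 2 shows that it is finite.

**Lemma 1.** *We have $A(\mathbf B)\ge d/M(\mathbf B)$ and $\rho(\mathbf B)=M(\mathbf B)/B$.*

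*Proof.* The inequality is immediate from (1). Let $\gamma=\limsup_{d\downarrow0}A(\mathbf B)/d$, which is finite because $A(\mathbf B)\le A^*$. Choose $d_n\downarrow0$ and profiles with advantages $u_n$ such that $u_n/d_n\to\gamma$. Along a subsequence, the law of each $X_i$ converges weakly, which defines a limit profile.

A closed interval $I\subseteq[0,B]$ contains $\lfloor|I|/d_n\rfloor$ consecutive intervals of length $d_n$. By (1), its probability under the $n$th profile is at least $\lfloor|I|/d_n\rfloor u_n$. The portmanteau theorem gives $\mathbb P(S\in I)\ge\gamma|I|$ in the limit. Other intervals are exhausted by closed ones, so $\gamma\le1/M(\mathbf B)$.

Thus $A(\mathbf B)/d\to1/M(\mathbf B)$, while $A^*/d\to1/B$. ∎

**Lemma 2.**

*(a) Let $\mathbf B'$ arise by removing an amount $0<x\le\min\{B_i,B/2\}$ from sub-player $i$, who is deleted if nothing remains. Then $M(\mathbf B)\le2M(\mathbf B')$.*

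*(b) For $k\ge2$, $M(\mathbf B)\le B_1+2M(B_2,\dots,B_k)$.*

*(c) For $k\ge1$, $M(\mathbf B)\le2^{k-1}B/k$.*

*Proof.* (a) Take a cover for $\mathbf B'$, and let sub-player $i$ add an independent coin of size $x$. The coin's two outcomes cover $[0,B-x]$ and $[x,B]$, whose union is $[0,B]$.

(b) Take an $M'$-cover for sub-players $2,\dots,k$, and put $M=B_1+2M'$. Sub-player 1 plays each of $0$ and $B_1$ with probability $M'/M$, and otherwise plays uniformly on $[0,B_1]$. The first two choices contribute density at least $1/M$ on $[0,T_2]$ and $[B_1,B]$. If $T_2<B_1$, the third contributes density $1/M$ on $[T_2,B_1]$.

(c) We use induction on $k$. For $k=1$, take the uniform distribution. For $k\ge2$, repeat the following step as long as possible: if some sub-player holds more than half of the current total, remove half of the current total from that sub-player.

Suppose the process never stops. Step $n$ removes $2^{-n}B$. Let the sub-player concerned play an independent coin of that size. Each sub-player's coins have total size at most its endowment, so this defines a profile. The sum of all the coins is uniform on $[0,B]$, by binary expansion. Hence $M(\mathbf B)=B\le2^{k-1}B/k$.

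Suppose instead that the process stops. By (a), the ratio of $M$ to the current total does not decrease at any step. It therefore suffices to treat a division with $B_1\le B/2$. By (a), the induction hypothesis and $B_1\ge B/k$,
$$M(\mathbf B)\le2M(B_2,\dots,B_k)\le\frac{2^{k-1}}{k-1}(B-B_1)\le\frac{2^{k-1}}kB.\qquad∎$$

### B. Bounds for arbitrary profiles

Call $\psi:[0,\infty)\to[0,1]$ a *test function* if it is nonincreasing and $\psi(x+y)\le\psi(x)\psi(y)$ for all $x,y\ge0$. For survival functions, this is the "new better than used" property of reliability theory.

**Lemma 3.** *Let $\psi,\psi'$ be test functions that vanish on $(B_j,\infty)$ and satisfy $\psi(x)+\psi'(B_j-x)\le1$ on $[0,B_j]$. For any profile, put $Y=\sum_{i\le j}X_i$ and $Y'=\sum_{i\le j}(B_i-X_i)$. Then*
$$\mathbb E\psi(Y)\cdot\mathbb E\psi'(Y')\le4^{-j}.$$

*Proof.* Let $i\le j$, so that $B_i\ge B_j$. Then $\psi(x)+\psi'(B_i-x)\le1$ on $[0,B_i]$. For $x\le B_j$ this follows from the monotonicity of $\psi'$, and for $x>B_j$ from $\psi(x)=0$. The AM–GM inequality gives
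$$\mathbb E\psi(X_i)\cdot\mathbb E\psi'(B_i-X_i)\le\tfrac14 .$$
By submultiplicativity and independence, $\mathbb E\psi(Y)\le\prod_{i\le j}\mathbb E\psi(X_i)$, and likewise for $\psi'$. Multiplying proves the claim. ∎

To include the endowments of the poorer sub-players in the bound, we build the test function from their own strategies. These are arbitrary, but a single smoothing makes them usable.

**Lemma 4.** *Let $R$ be uniform on $[0,\eta]$, where $\eta>0$, and let $Z\in[0,\eta]$ be independent of $R$. Then $\psi(x)=\mathbb P(R+Z>x)$ is a test function.*

*Proof.* Scale so that $\eta=1$. Then $\psi(x)=1-\mathbb E(x-Z)_+$ for $x\le1$, and $\psi(x)=\mathbb E(Z+1-x)_+$ for $x\ge1$. Let $0\le x\le y$.

*Case 1: $x+y\le1$.* The function $g(t)=\mathbb E(t-Z)_+$ is convex with $g(0)=0$, so it is superadditive. Hence
$$\psi(x+y)\le1-g(x)-g(y)\le\psi(x)\psi(y).$$

*Case 2: $y\ge1$.* If $x\ge1$, then $\psi(x+y)=0$. Otherwise apply $(w-x)_+\le(1-x)w$ to $w=(Z+1-y)_+\in[0,1]$. This gives
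$$\psi(x+y)\le(1-x)\psi(y)\le\psi(x)\psi(y).$$

*Case 3: $y<1<x+y$.* Put $\mu=\mathbb EZ$, $\bar x=1-x$ and $\bar y=1-y$. Bounding convex functions of $Z$ by their chords on $[0,1]$ gives
$$\psi(x)\ge\mu+(1-\mu)\bar x,\qquad\psi(y)\ge\mu+(1-\mu)\bar y,\qquad\psi(x+y)\le\mu(\bar x+\bar y).$$
Since $\bar x+\bar y<1$,
$$\psi(x)\psi(y)\ge\mu^2+\mu(1-\mu)(\bar x+\bar y)\ge\mu(\bar x+\bar y).\qquad∎$$

**Lemma 5.** *For every $j$, $M(\mathbf B)\ge2^{j-1}\min\{T_j,\frac32B_j\}$.*

*Proof.* Fix an $M$-cover. Put $c=\min\{T_{j+1},B_j/2\}$ and $\eta=B_j-c$, so that $\eta\ge c$. Define
$$Z=\frac c{T_{j+1}}\sum_{i>j}X_i\in[0,c],$$
with $Z=0$ if $j=k$. For $Y,Y'$ as in Lemma 3, we have $Y+Z\le S$ and $Y'+c-Z\le S'$.

Let $R$ be uniform on $[0,\eta]$ and independent of the profile. Set
$$\psi(x)=\mathbb P(R+c-Z>x),\qquad\psi'(x)=\mathbb P(\eta-R+Z>x).$$
Both are test functions by Lemma 4. The two random variables in their definitions are nonnegative, have no atoms and sum to $B_j$. So the hypotheses of Lemma 3 hold.

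Since $Y$ is independent of $(R,Z)$,
$$\mathbb E\psi(Y)=\mathbb P(Y+Z<c+R)\ge\mathbb P(S<c+R)\ge\frac{c+\eta/2}M=\frac{B_j+c}{2M}.$$
The same bound holds for $\mathbb E\psi'(Y')$, using $S'$. Lemma 3 gives $M\ge2^{j-1}(B_j+c)$, which is the claim. ∎

Summing (1) over $e=0,d,\dots,(n-1)d$ shows that a profile with advantage $u$ satisfies
$$F(nd)\ge nu\qquad\text{for integers }1\le n\le B/d.\tag{3}$$
By symmetry of the battlefields, (3) also holds with $S'$ in place of $S$.

*Proof of Theorem 1.* Lemmas 1 and 2(c) give the lower bound on $A(\mathbf B)$, and also $\rho(\mathbf B)\le2^{k-1}/k$. Lemma 5 with $j=k$ shows that the even split attains this price.

Now consider the even split with $B/k=Kd$, where $K\ge2$ is an integer. Put $y_1=\lfloor K/2\rfloor d$, $y_2=\lceil K/2\rceil d$ and
$$\psi(x)=\tfrac12W(y_1,x)+\tfrac12W(y_2,x).$$
This function is nonincreasing, vanishes beyond $Kd$, and satisfies $\psi(x)+\psi(Kd-x)=1$.

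It is also submultiplicative. If $x<y_1$, then $\psi(x)=1$ and monotonicity suffices; likewise if $y<y_1$. If $x,y\ge y_1$, then $x+y>y_2$ and $\psi(x+y)=0$, unless $K=3$ and $x=y=d$. In that case $\psi(2d)=\frac14\le\frac9{16}=\psi(d)^2$.

By (3), a profile with advantage $u$ has $\mathbb E\psi(S)\ge Ku/2$ and $\mathbb E\psi(S')\ge Ku/2$. Lemma 3 with $j=k$ and $\psi'=\psi$ gives $u\le2^{1-k}/K=k2^{1-k}d/B$. ∎

*Proof of Theorem 2.* By Lemma 1 it suffices to bound $M(\mathbf B)$. Part (a) follows from Lemma 5 and repeated use of Lemma 2(b).

For (b), write $b=B_{k-1}$ and $c=B_k$. Balance allows us to remove sub-players $1,\dots,k-2$ in turn by Lemma 2(a). Lemma 2(c) gives $M(b,c)=b+c$. Hence $M(\mathbf B)\le2^{k-2}(b+c)$.

Lemma 5 with $j=k-1$ and $j=k$ gives
$$M(\mathbf B)\ge2^{k-2}\max\left\{\min\{b+c,\tfrac32b\},\ 2c\right\}.$$
The maximum equals $b+c$ if $b\ge2c$ or $b=c$. Otherwise it is at least $\frac47\cdot\frac32b+\frac37\cdot2c=\frac67(b+c)$. ∎

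*Proof of Theorem 3.* Scale so that $B=1$, which makes $\rho(\mathbf B)=M(\mathbf B)$. Every feasible division has $\rho\ge1$, and $\rho\ge2^{k-1}\alpha$ by Lemma 5.

Put $\beta=\max\{\alpha,2^{1-k}\}$. As $\theta$ runs from 1 to 2, the quantity $\beta(1+\sum_{i=0}^{k-2}\theta^i)$ runs from $k\beta\le1$ to $2^{k-1}\beta\ge1$. So $\beta(\theta^{k-2},\dots,\theta,1,1)$ is a feasible division for some $\theta\in[1,2]$. It is balanced, because
$$\theta^n=1+(\theta-1)\sum_{i=0}^{n-1}\theta^i\le1+\sum_{i=0}^{n-1}\theta^i .$$
By Theorem 2(b), its price is $2^{k-1}\beta=\max\{1,2^{k-1}\alpha\}$.

Now let $B_2=\dots=B_k=\alpha$. The upper bound in (2) follows from Lemma 2(b) and (c). For the lower bound, fix an $M$-cover and put
$$p=\mathbb P(X_1<\alpha/2)+\mathbb P(X_1>B_1-\alpha/2).$$
The two events are disjoint. If $S<\alpha/2$, then every $X_i<\alpha/2$, and similarly for $S'$. Independence and the AM–GM inequality give
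$$\left(\frac\alpha{2M}\right)^2\le\mathbb P(S<\alpha/2)\,\mathbb P(S'<\alpha/2)\le\left(\frac p2\right)^24^{1-k}.$$
Thus $Mp\ge2^{k-1}\alpha$.

Next, $T_2+\alpha/2\le S\le B_1-\alpha/2$ forces $\alpha/2\le X_1\le B_1-\alpha/2$. Therefore
$$M(1-p)\ge B_1-T_2-\alpha=1-(2k-1)\alpha,$$
which holds trivially if the right side is negative. Adding the two bounds proves (2). ∎

### C. Comparison with fair coins

Let $\varepsilon_1,\dots,\varepsilon_k$ be independent and uniform on $\{0,1\}$. Put $C=\sum_iB_i\varepsilon_i$ and $C_i=C-B_i\varepsilon_i$. For $\lambda\ge0$, let
$$\Phi(\lambda)=\mathbb E\exp(-\lambda C)=\prod_i\frac{1+\exp(-\lambda B_i)}2 .$$

**Lemma 6.** *For every profile, all real $y,y'$ and all $\lambda\ge0$,*
$$\mathbb P(S\le y)\,\mathbb P(S'\le y')\le\Phi(\lambda)^2\exp(\lambda(y+y')).$$

*Proof.* By convexity,
$$\mathbb E\exp(-\lambda X_i)+\mathbb E\exp(-\lambda(B_i-X_i))\le1+\exp(-\lambda B_i).$$
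Apply the AM–GM inequality and multiply over $i$. This gives $\mathbb E\exp(-\lambda S)\cdot\mathbb E\exp(-\lambda S')\le\Phi(\lambda)^2$, and Markov's inequality finishes the proof. ∎

The next lemma shows that fair coins nearly attain this bound, on outcomes where one coin decides whether a threshold is crossed. Write $L=\ln(8k)$.

**Lemma 7.** *Let $0<s\le B/2$ and $D_i=\{s-B_i\le C_i<s\}$. There is $\lambda\ge0$ such that, with $\chi=\Phi(\lambda)\exp(\lambda s)$ and $I=\{i:\lambda B_i\le L\}$,*
$$\sum_{i\in I}\mathbb P(D_i)\ge\chi/8 .$$

*Proof.* Let $\mathbb P_\lambda$ have density $\exp(-\lambda C)/\Phi(\lambda)$ with respect to $\mathbb P$. Under it the $\varepsilon_i$ remain independent, and $p_i=\mathbb P_\lambda(\varepsilon_i=1)\le\exp(-\lambda B_i)$.

By symmetry, $\mathbb P_0(C<s)\le\frac12$. Also $\mathbb P_\lambda(C<s)\to1$ as $\lambda\to\infty$. By continuity we can choose $\lambda$ with $\mathbb P_\lambda(C<s)=\frac12$.

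The Efron–Stein inequality [16, Theorem 3.1] states that $\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_if$ for a square-integrable function of independent variables, where $\operatorname{Var}_i$ is the variance over the $i$th variable alone. For the indicator of $\{C<s\}$ it reads
$$\tfrac14\le\sum_ip_i(1-p_i)\,\mathbb P_\lambda(D_i).$$
Each $i\notin I$ contributes at most $1/(8k)$. Hence
$$\sum_{i\in I}\exp(-\lambda B_i)\,\mathbb P_\lambda(D_i)\ge\tfrac18 .$$

The event $D_i$ depends only on the coins other than the $i$th. On it, $C_i\ge s-B_i$. Moreover, $\mathbb E\exp(-\lambda C_i)\ge\Phi(\lambda)$. Undoing the change of measure for these coins gives
$$\mathbb P(D_i)\ge\chi\exp(-\lambda B_i)\,\mathbb P_\lambda(D_i).$$
Sum over $i\in I$. ∎

*Proof of Theorem 4.* Clearly $A_0\le A(\mathbf B)$. We bound $h(e)$ from below for the universal profile. By symmetry we may assume $e\le E/2$. Put $s=\min\{e+d,B/2\}$, so that $s-e\ge d/2$ and $h(e)\ge\mathbb P(e<S<s)$. Take $\lambda,\chi,I$ from Lemma 7.

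All sub-players other than $i$ play coins with probability $(1-1/k)^{k-1}>\frac13$. Suppose they do, and that their total $C_i$ satisfies $D_i$.

- If $C_i>e$, then $S\in(e,s)$ when sub-player $i$ plays a coin showing 0. This has conditional probability at least $\frac14$.
- If $C_i\le e$, then $(e,s)\subseteq[C_i,C_i+B_i]$. With conditional probability at least $d/(2kB_i)$, sub-player $i$ plays uniformly and $S\in(e,s)$.

Events of the second kind are disjoint from one another and from those of the first kind. Summing the second kind and averaging the first kind over $i$ gives
$$h(e)\ge\frac1{12k}\sum_i\mathbb P(D_i)\min\left\{1,\frac d{B_i}\right\}\ge\frac\chi{96k}\,\min_{i\in I}\min\left\{1,\frac d{B_i}\right\}.\tag{4}$$

We claim that
$$\chi\min\{1,d/B_i\}\ge A(\mathbf B)/(3L)\qquad\text{for all }i\in I.\tag{5}$$
If $d>B/2$, then $s=B/2$ and $\chi=\prod_i\cosh(\lambda B_i/2)\ge1$. So (5) follows from $A(\mathbf B)\le1$.

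If $d\le B/2$, then $s\ge d$. Put $n=1+\lfloor B_i/(dL)\rfloor$. Since $L>2$, we have $nd\le d+B_i/L\le B$. Since $i\in I$, we also have $\lambda nd\le\lambda s+1$. Applying (3) and Lemma 6 to arbitrary profiles gives
$$nA(\mathbf B)\le\Phi(\lambda)\exp(\lambda nd)\le3\chi .$$
As $n\ge\max\{1,B_i/(dL)\}$, this proves (5). Together, (4) and (5) give the first assertion.

Now let $x=d/B\le\frac12$. The function $b\mapsto\ln(1+\exp(-\lambda b))$ is convex. Hence, with $t=\lambda B/k$,
$$\Phi(\lambda)\exp(\lambda d)\ge\left(\frac{1+\exp(-t)}2\,\exp(tx)\right)^k,$$
with equality for the even split. The minimum of the right side over $t\ge0$ is $\exp(-kJ(x))$, attained when $\exp(-t)=x/(1-x)$.

Since $s\ge d$ and $d/B_i\ge x$, inequality (4) gives the stated lower bound on $A_0$. For the even split, (3) with $n=1$ and Lemma 6 give $A(\mathbf B)\le\Phi(\lambda)\exp(\lambda d)$ for every $\lambda\ge0$. Minimizing over $\lambda$ gives the upper bound. ∎

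We close with the regime considered in [1]. Part (b) below is a direct consequence of known inequalities and is included for comparison.

**Proposition 1 (a weaker team).** *Let $B<E$ and put $d=E-B$.*

*(a) If $E<2B$ and $q=\mathbb P(C<B-E/2)$, then $q\le V(\mathbf B)\le32kq$.*

*(b) With $\|\mathbf B\|$ the Euclidean norm,*
$$\frac d{\sqrt{d^2+3\|\mathbf B\|^2}}\le1-V(\mathbf B)\le\frac{\sqrt2\,d}{\|\mathbf B\|}.$$

*Proof.* The payoff against $e$ is now $1-F(e)+F(e-d)$. This expression is at most 1 and equals 1 outside $[0,E]$, so we may let $e$ range over $\mathbb R$.

(a) Put $s=B-E/2$. Every $e$ satisfies $e-d\ge s$ or $e<B-s$. Fair coins therefore secure $\mathbb P(C<s)=\mathbb P(C>B-s)=q$. For $\chi$ from Lemma 7, we have $q\ge\frac12\max_i\mathbb P(D_i)\ge\chi/(16k)$. It remains to show $V(\mathbf B)\le2\chi$, and we may assume $\chi<1$.

Fix a profile. By Lemma 6, $\mathbb P(S\ge e)\,\mathbb P(S\le e-d)\le\chi^2$ for all $e$. Let $e_0=\inf\{e:\mathbb P(S\ge e)\le\chi\}$. Then $\mathbb P(S>e_0)\le\chi$ and $\mathbb P(S<e_0-d)\le\chi$. At least one of $\mathbb P(S\ge e_0)$ and $\mathbb P(S\le e_0-d)$ is also at most $\chi$. So one of the one-sided limits of the payoff at $e_0$ is at most $2\chi$.

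(b) Suppose a profile secures $1-Q$, and let $R$ be independent and uniform on $[0,d]$. Then $S+R$ has density at most $Q/d$ and variance at most $\|\mathbf B\|^2/4+d^2/12$. A density bounded by $D$ has variance at least $1/(12D^2)$. This gives the lower bound.

Ball's theorem [17] states that every hyperplane section of the unit cube has volume at most $\sqrt2$. Equivalently, if every $X_i$ is uniform on $[0,B_i]$, then $S$ has density at most $\sqrt2/\|\mathbf B\|$. This gives the upper bound. ∎

**Remark 3.** As $E\downarrow B$, a centralized weaker player falls short of an even outcome by $(1+o(1))d/B$ [2]. By Proposition 1(b), division multiplies this shortfall by at most $\sqrt{2k}$ in the limit. For the even split the factor is at least $\sqrt{k/3}$. So near equal budgets, the worst loss is exponential for a stronger team and of order $\sqrt k$ for a weaker one.

## IV. Numerical illustration

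The table evaluates the formulas above; no numerical optimization is involved. The last two rows use the minimum share $\alpha=2^{1-k}$.

| $k$ | 4 | 5 | 10 | 20 |
|---|---|---|---|---|
| Price of the even split | 2 | 3.2 | 51.2 | 26214.4 |
| Lower bound on the price of the most centralized division | 1.125 | 1.4375 | 1.962 | 1.999 |
| Price of the best division | 1 | 1 | 1 | 1 |

For instance, let five sub-players share 16 units, with at least one unit each. The even split has price $3.2$. The most centralized division, $(12,1,1,1,1)$, has price at least $23/16$. The division $(8,4,2,1,1)$ lies between these two and has price 1.

## V. Conclusion

For a stronger team on two equally valued battlefields, we found the exact worst-case price of dividing a budget among any number of agents. We also found a division of least price under a minimum-share constraint. Price refers to the limit of close budgets. For all budget ratios, a rule that needs no information about the enemy is optimal within a factor $O(k\log k)$.

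Some cases remain open. We have not proved the formula of Theorem 2(b) when $B_k<B_{k-1}<2B_k$, where our bounds differ by a factor of at most $7/6$. We do not know the best possible factor in Theorem 4. Unequal battlefield values and limited shared randomness are natural next steps.
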